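\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prob}[lemma]{Problem}
\newcommand{\Ha}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\mm}{\mathbb M}
\newcommand{\cz}{\mathbb C}
\newcommand{\G}{\mathsf G}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title[MLSI for free products]{The modified logarithmic Sobolev inequality passes to free products, up to a universal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a free product of trace preserving quantum Markov semigroups, amalgamated over their common fixed-point algebra, inherits the modified logarithmic Sobolev inequality from its factors. For any number of factors the constant is divided by at most $54$, and entropy decays at the original exponential rate with a prefactor $42$. Neither a curvature bound nor the complete version of the inequality is assumed. The main step shows that in a free product a spectral gap alone bounds the entropy by multiples of the Fisher information and of the entropies of the marginals.
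\end{abstract}
\maketitle

\section{Introduction}

Logarithmic Sobolev inequalities owe much of their use to their behaviour under products. Since the work of Gross \cite{Gr}, dimension free estimates have been obtained by checking an inequality on one small space and passing to its powers. Noncommutative probability has two basic products, the tensor product and the free product, and one would like to argue in this way for both.

Let $(M,\tau)$ be a finite von Neumann algebra and $T_t=e^{-tA}$ a trace preserving quantum Markov semigroup. Let $E$ be the conditional expectation onto its fixed-point algebra $N$, and write $D_N(\rho)=D(\rho\|E\rho)$ for the relative entropy. The semigroup satisfies the \emph{modified logarithmic Sobolev inequality}, in short $\la$-MLSI, if
\begin{equation}\label{MLSI}
 \la D_N(\rho)\le \I_A(\rho):=\tau(A(\rho)\ln\rho).
\end{equation}
The right hand side is the Fisher information, and \eqref{MLSI} is equivalent to the decay $D_N(T_t\rho)\le e^{-\la t}D_N(\rho)$.

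The classical proof of tensorization conditions on the other variables, and this step is not available when they do not commute. Gao, Junge and LaRacuente \cite{GJL}, who call \eqref{MLSI} $\la$-FLSI, therefore introduced the \emph{complete} inequality $\la$-CLSI. It asks for \eqref{MLSI} for all the semigroups $\id_{\mm_m}\otimes T_t$. This is a stronger requirement, since the constant can drop under amplification \cite[Section 4.4]{BGJ1}. They ask in \cite[Section 7.7]{GJL} whether the complete inequality is also stable under free products.

The published results on entropy decay for general free products start from conditions which are stronger still. In \cite[Section 7.1]{GJL} the gradient condition $\la$-$\Gamma\mathcal E$ for $n$ factors gives $\frac{\la}{n}$-CLSI for the free product. Wirth and Zhang \cite{WZ} proved that complete gradient estimates pass to free products, and Brannan, Gao and Junge \cite{BGJ2} did so for geometric Ricci curvature bounds. Both yield CLSI when the curvature bound is positive. For spectral gaps and Poincar\'e inequalities see \cite{JW}. Hypercontractivity is known for important special free products \cite{Bi,JPPPR}, and Yao \cite{Yao} recently proved the sharp logarithmic Sobolev inequality for the Poisson semigroup on free groups.

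In this paper we show that free products need no such strengthening. The ordinary inequality is already stable.

\begin{theorem}\label{main}
Let $(M_j,\tau)_{j\in J}$ be any family of finite von Neumann algebras whose traces agree on a common subalgebra $N$. Let $T^j_t$ be trace preserving quantum Markov semigroups on $M_j$ with fixed-point algebra $N$, each satisfying $\la$-MLSI. Then the free product semigroup $T_t$ on $*_NM_j$ satisfies $\frac{\la}{54}$-MLSI, and for every density $\rho$
\[ D_N(T_t\rho)\le \min\{e^{-\la t/54},\,42\,e^{-\la t}\}\,D_N(\rho). \]
\end{theorem}

The semigroups need not be self-adjoint. For commutative factors and $N=\cz$ the hypothesis concerns scalar functions only, although the conclusion takes place in a noncommutative algebra. Applied to $\mm_m(N)\subset\mm_m(M_j)$, the theorem holds on each matrix level separately. In particular $\la$-CLSI for the factors implies $\frac{\la}{54}$-CLSI for the free product over the fixed-point algebra, which answers the question of \cite{GJL} in that setting. We have not been able to decide whether the loss in Theorem \ref{main} can be removed altogether.

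The theorem comes from an inequality whose only hypothesis is a spectral gap. Let $E_j$ be the conditional expectation of the free product onto $M_j$. We call $E_j\rho$ a \emph{marginal} of $\rho$.

\begin{theorem}\label{gap}
In the setting of Theorem \ref{main}, replace $\la$-MLSI by the assumption $\|T^j_t-E\|_{L_2\to L_2}\le e^{-\gamma t}$ for all $j$ and $t$, where $\gamma>0$. Then the generator $A$ of the free product satisfies
\[ D_N(\rho)\le 18\Big(\sum_{j}D_N(E_j\rho)+\frac{\I_A(\rho)}{\gamma}\Big) \]
for all positive invertible $\rho$ in its domain.
\end{theorem}

Thus a state with trivial marginals loses entropy at a rate comparable to the spectral gap, even if the factors satisfy no logarithmic Sobolev inequality. Both theorems follow from estimates for a single map (Theorem \ref{tech}), and the one behind Theorem \ref{gap} fails for tensor products of classical Markov chains. Let $\eta(\Phi)$ be the best constant in the strong data processing inequality $D_N(\Phi\rho)\le\eta(\Phi)D_N(\rho)$.

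\begin{theorem}\label{maps}
Let $\Phi_j:M_j\to M_j$ be unital, completely positive, trace preserving maps which fix $N$ pointwise, and let $\eta=\sup_j\eta(\Phi_j)$. Then their free product over $N$ satisfies
\[ \eta\le\eta(*_N\Phi_j)\le\min\Big\{42\,\eta,\;1-\frac{1-\eta}{54}\Big\}. \]
\end{theorem}

This cannot be read off from the complete constants of the factors, because $\eta(\Phi)$ can be arbitrarily small while its complete version is at least $\frac13$ (Section \ref{counter}). With a spectral gap hypothesis, the theorem extends to state preserving maps on $\si$-finite von Neumann algebras which commute with the modular group. We also show that a finite graph product of ergodic semigroups satisfies MLSI as soon as the tensor products over its cliques do, with a constant depending on the size of the graph.

The proof has three ingredients. First, $D_N(\rho)$ is comparable to an integral of variances $\|x_s-Ex_s\|_2^2$, where $x_s^2$ is a normalized version of $\rho+s$. Second, the loss of entropy under $\Phi$ dominates an integral of weighted squared norms in the GNS bimodule of $\Phi$. These two facts hold in every finite von Neumann algebra. In general the weight prevents us from applying the spectral gap. The third ingredient is special to free products: on the part of the bimodule which sees only the last letter of a word, the weight can be replaced by its marginals. The implications are
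\[
\begin{array}{ccccc}
\text{MLSI for the factors}&\Rightarrow&\text{spectral gap}&\Rightarrow&\text{Theorem \ref{gap}}\\
\Downarrow&&&&\Downarrow\\
\text{bound for the marginals}&&\Longrightarrow&&\text{MLSI for the free product.}
\end{array}
\]

Section 2 contains the two general ingredients and Section 3 the analysis of last letters. The theorems above are proved in Section 4. Section 5 treats non-tracial states, and Section 6 gives examples, counterexamples and open problems.

\section{Entropy and bimodules}

\subsection{Markov maps and relative entropy}
Let $M$ be a von Neumann algebra with a normal faithful tracial state $\tau$, and let $E$ be the trace preserving conditional expectation onto a subalgebra $N$. Inner products are linear in the second variable. A \emph{Markov map over $N$} is a unital, completely positive, trace preserving map $\Phi:M\to M$ which fixes $N$ pointwise. It is a normal $N$-bimodule map with $E\Phi=\Phi E=E$, and it extends to a contraction on $L_1(M)$ and $L_2(M)$.

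For positive $\rho\in L_1(M)$ put $H(\rho)=\tau(\rho\ln\rho)$. We use the standard properties of relative entropy from \cite[Chapter 5]{OP}: data processing, lower semicontinuity, convergence along increasing subalgebras with dense union, and the chain rule $H(\rho)=D_N(\rho)+H(E\rho)$. We call an element of $M$ \emph{regular} if it is positive and invertible.

\begin{lemma}\label{approx}
Let $D_N(\rho)<\infty$ and let $\mathcal F$ be a finite set of Markov maps over $N$. There are regular $\rho_n$ such that $D_N(\Psi\rho_n)\to D_N(\Psi\rho)$ for all $\Psi\in\mathcal F$.
\end{lemma}

\begin{proof}
Let $p_n=1_{[0,n]}(E\rho)\in N$. Then $\Psi(p_n\rho p_n)=p_n\Psi(\rho)p_n$. Data processing for the pinching by $p_n$ gives $D_N(p_n\Psi(\rho)p_n)\le D_N(\Psi\rho)$, and by lower semicontinuity the left side converges to the right side. So we may assume that $E\rho$ is bounded. Then $H(\Psi\rho)\le H(\rho)<\infty$.

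Put $\rho_n=\min(\rho,n)+\frac1n$. We have $\Psi\rho_n\to\Psi\rho$ in $L_1$ and $\Psi\rho_n\le\Psi\rho+1$. Dominated convergence for the decreasing rearrangements \cite{FaK} gives $H(\Psi\rho_n)\to H(\Psi\rho)$. The same holds with $E$ in place of $\Psi$, and the chain rule concludes the proof.
\end{proof}

In particular $\eta(\Phi)$ can be computed on regular elements. We put $\theta(\Phi)=\|\Phi-E\|_{L_2\to L_2}$. For self-adjoint $a\in M$ with $Ea=0$ we have $D_N(1+\eps a)=\frac{\eps^2}{2}\|a\|_2^2+O(\eps^3)$. Passing to real and imaginary parts, we obtain
\begin{equation}\label{thetaeta}
 \theta(\Phi)^2\le\eta(\Phi).
\end{equation}

Our semigroups $T_t=e^{-tA}$ consist of Markov maps over $N$ and are point weak$^*$ continuous. The generator is taken in the weak$^*$ sense, and \eqref{MLSI} is required for regular $\rho$ in its domain. For such $\rho$ the orbit is continuously differentiable in $L_2$, with spectrum in a fixed compact subset of $(0,\infty)$. Hence, as in \cite[Proposition 2.7]{GJL},
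\begin{equation}\label{deBruijn}
 \frac{d}{dt}D_N(T_t\rho)=-\I_A(T_t\rho).
\end{equation}
Every regular $\rho$ is the $L_2$-limit of the averages $\frac1s\int_0^sT_t\rho\,dt$, which belong to the domain and have the same spectral bounds. Thus $\la$-MLSI holds if and only if $\eta(T_t)\le e^{-\la t}$ for all $t$.

\subsection{From entropy to variance}
For regular $Y$ we define
\[ L(Y)=\tau(Y-1-\ln Y),\qquad V(Y)=\|Y^{1/2}-1\|_2^2,\qquad K(Y)=\tau\Big(\frac{(Y-1)^2}{Y+1}\Big). \]
The scalar inequalities
\begin{equation}\label{scalar}
 (\sqrt t-1)^2\le t-1-\ln t,\qquad \frac{(t-1)^2}{t+1}\le2(\sqrt t-1)^2
\end{equation}
show that $V\le L$ and $K\le2V$. For regular $\rho$, $\si=E\rho$ and $s\ge0$ we put
\[ Y_s(\rho)=(\si+s)^{-1/2}(\rho+s)(\si+s)^{-1/2}. \]
Then $EY_s(\rho)=1$, and every Markov map $\Psi$ over $N$ satisfies
\begin{equation}\label{commute}
 Y_s(\Psi\rho)=\Psi(Y_s(\rho)).
\end{equation}

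Writing entropy as an integral of log-determinants is a known device, see for example \cite{Vi}. The monotonicity used in part ii) below goes back to \cite[Section 2]{GR}.

\begin{lemma}\label{resolvent}
Let $\rho$ be regular, $Y_s=Y_s(\rho)$ and $x_s=Y_s^{1/2}$. Then
\begin{enumerate}
\item[i)] $\displaystyle D_N(\rho)=\int_0^\infty L(Y_s)\,ds$;
\item[ii)] $\displaystyle D_N(\rho)\le\frac32\int_0^\infty K(Y_s)\,ds\le6\int_0^\infty\|x_s-Ex_s\|_2^2\,ds$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\tau(Y_s)=1$ and the Fuglede--Kadison determinant is multiplicative \cite{FuK}, we have $L(Y_s)=\tau\ln(\si+s)-\tau\ln(\rho+s)$. Uniformly for $t$ in compact subsets of $(0,\infty)$,
\[ \int_0^R\ln(t+s)\,ds=R\ln R-R+t(1+\ln R)-t\ln t+O(1/R). \]
As $\tau(\rho)=\tau(\si)$, the integral in i) equals $H(\rho)-H(\si)=D_N(\rho)$.

For ii) let $\rho_r=(1-r)\si+r\rho$ and
\[ g(r)=D_N(\rho_r)=\int_0^\infty L(1+r(Y_s-1))\,ds,\qquad 0\le r\le1. \]
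Since $\|Y_s-1\|=O(1/s)$, we may differentiate under the integral. We find $g(0)=g'(0)=0$, $g'(\frac12)=\int_0^\infty K(Y_s)\,ds$ and $g''(r)=B(\rho_r)$, where
\[ B(b)=\int_0^\infty\tau\big((\rho-\si)(b+s)^{-1}(\rho-\si)(b+s)^{-1}\big)\,ds. \]
The functional $B$ is nonnegative, decreasing in $b$, and homogeneous of degree $-1$. Hence
\[ m(r):=(1-r)g''(r)=B\Big(\si+\frac{r}{1-r}\rho\Big) \]
is decreasing on $[0,1)$. It is therefore a mixture of indicator functions $1_{[0,t]}$ with $0<t\le1$. Since $\int_0^{\min(t,1/2)}\frac{dr}{1-r}\ge t\ln2$, we obtain
\[ g'(\tfrac12)=\int_0^{1/2}\frac{m(r)}{1-r}\,dr\ge\ln2\int_0^1m(r)\,dr=\ln2\cdot g(1). \]
This gives the first inequality, because $\ln 2>\frac23$.

Finally, Kadison's inequality shows that $0\le Ex_s\le1$. Thus
\[ \|x_s-Ex_s\|_2^2=1-\tau((Ex_s)^2)\ge1-\tau(x_s)=\tfrac12V(Y_s)\ge\tfrac14K(Y_s).\qedhere \]
\end{proof}

\subsection{Entropy production in the GNS bimodule}
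For a Markov map $\Phi$ we equip $M\otimes M$ with the $M$-valued form
\[ (a\otimes b\,|\,a'\otimes b')=b^*\Phi(a^*a')b'. \]
Separation and completion for $\lan u,v\ran=\tau((u|v))$ gives a Hilbert space $\Ha$ with commuting left and right actions of $M$. We write $\xi=1\otimes1$, so that $a\otimes b=a\xi b$. Note that $\|a\xi\|=\|\xi a\|=\|a\|_2$.

The next estimate is in the spirit of the proofs of data processing by relative modular operators, see \cite{OP,CV}.

\begin{lemma}\label{production}
Let $Y$ be regular and $Z=\Phi(Y)$. Then
\[ \|Y^{1/2}\xi Z^{-1/2}-\xi\|^2\le L(Y)-L(Z). \]
\end{lemma}

\begin{proof}
The operator $\Delta u=YuZ^{-1}$ is positive and invertible on $\Ha$. We have $\lan\xi,\Delta\xi\ran=\tau(\Phi(Y)Z^{-1})=1$ and
\[ -\lan\xi,(\ln\Delta)\xi\ran=\tau(\ln Z)-\tau(\ln Y)=L(Y)-L(Z). \]
Now apply the first inequality in \eqref{scalar} to $\Delta$.
\end{proof}

\section{Free products and last letters}

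\subsection{Words and marginals}
From now on $M=*_NM_j$ is the reduced amalgamated free product, see \cite{VDN}. We write $a^\circ=a-Ea$ and $M_j^\circ=M_j\cap\ker E$. A \emph{reduced word} of type $(j_1,\dots,j_n)$ is a product $a_1\cdots a_n$ with $a_i\in M_{j_i}^\circ$ and $j_i\ne j_{i+1}$. Elements of $N$ count as words of length zero. The words span a dense subspace of $L_2(M)$, and words of different types are orthogonal.

Given Markov maps $\Phi_j$ on $M_j$ over $N$, there is a unique Markov map $\Phi=*_N\Phi_j$ over $N$ such that
\[ \Phi(a_1\cdots a_n)=\Phi_{j_1}(a_1)\cdots\Phi_{j_n}(a_n) \]
on reduced words \cite{Bo,BD}. The expectation $E_j$ is the free product of the identity in position $j$ with $E$ in all other positions. In particular $E_j\Phi=\Phi E_j$.

\begin{lemma}\label{super}
Let $J$ be finite and $\rho$ regular. Then
\begin{align}
 \sum_j\big(D_N(E_j\rho)-D_N(\Phi E_j\rho)\big)&\le D_N(\rho)-D_N(\Phi\rho),\label{S1}\\
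 \sum_jD_N(E_j\rho)&\le D_N(\rho).\label{S2}
\end{align}
\end{lemma}

\begin{proof}
Say $J=\{1,\dots,n\}$. Let $\Phi^{(j)}$ be the free product of $\Phi_j$ with identity maps. Put $\rho_0=\rho$ and $\rho_j=\Phi^{(j)}\rho_{j-1}$. Then $\rho_n=\Phi\rho$, $E_j\rho_{j-1}=E_j\rho$ and $E_j\rho_j=\Phi^{(j)}E_j\rho_{j-1}=\Phi E_j\rho$. By data processing,
\[ H(\rho_j)-H(\Phi E_j\rho)=D(\rho_j\|E_j\rho_j)\le D(\rho_{j-1}\|E_j\rho_{j-1})=H(\rho_{j-1})-H(E_j\rho). \]
Summing over $j$ gives \eqref{S1}. The choice $\Phi_j=E$ gives \eqref{S2}.
\end{proof}

\subsection{The last letter modules}
Let $\W_j$ be the linear span of $N$ and the reduced words whose last letter does not come from $M_j$. Let $Q_j$ be the projection of $L_2(M)$ onto the closed span of $\W_jM_j^\circ$, that is, onto the words which end in $M_j$. Such projections are a standard tool, see \cite{RX}. They are mutually orthogonal and commute with the right action of $N$. Moreover $\ker Q_j=\overline{\W_j}$ and $\sum_jQ_j=\id-E$. For $\al,\beta\in\W_j$ and $a\in M_j$ we have
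\begin{equation}\label{words}
 E_j(\al^*\beta)=E(\al^*\beta),\qquad\Phi(\al a)=\Phi(\al)\Phi(a).
\end{equation}
The first identity holds because $\al\perp\beta M_j^\circ$, and the second follows by writing $a=Ea+a^\circ$.

In the bimodule $\Ha$ of $\Phi$ we put $d(a)=a\xi-\xi\Phi(a)$ and
\[ \Ha_j=\overline{\operatorname{span}}\{\al\,d(a)\,b:\ \al\in\W_j,\ a,b\in M_j\}. \]
The orthogonal projection $\Pi_j$ onto $\Ha_j$ commutes with the right action of $M_j$. The cancellation in part ii) of the next proposition is a discrete time relative of the computation of the gradient form in \cite[Section 7.1]{GJL}.

\begin{prop}\label{last}
Suppose that $\theta(\Phi_j)\le\theta\le1$ for all $j$.
\begin{enumerate}
\item[i)] $\Ha_j$ is orthogonal to $\xi M$.
\item[ii)] For $\zeta\in\Ha_j$, $\zeta'\in\Ha_k$ and $y\in M$,
\[ \lan\zeta,\zeta'y\ran=\delta_{jk}\lan\zeta,\zeta'E_j(y)\ran. \]
\item[iii)] There are an isometric right $M_j$-module map $U_j:L_2(M)\to\Ha\ominus\Ha_j$ and a contraction $\Lambda_j$ on $L_2(M)$ such that
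\[ x\xi=\Pi_j(x\xi)+U_j\Lambda_jx,\qquad x\in M. \]
The map $\Lambda_j$ is the identity on $\ker Q_j$. It preserves the range of $Q_j$ and has norm at most $\theta$ there. Consequently
\begin{equation}\label{poincare}
 \|\Pi_j(x\xi)\|^2=\|Q_jx\|_2^2-\|\Lambda_jQ_jx\|_2^2\ge(1-\theta^2)\|Q_jx\|_2^2.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
The second identity in \eqref{words} says that
\begin{equation}\label{vanish}
 (\xi\,|\,\beta\,d(b))=0\qquad\text{for }\beta\in\W_k,\ b\in M_k.
\end{equation}
This gives i).

For ii) let $\al\in\W_j$ and $\beta\in\W_k$ be words, $a\in M_j$ and $b\in M_k$. Since $\lan u,vy\ran=\tau((u|v)y)$, it suffices to show that $(\al d(a)|\beta d(b))$ vanishes for $j\ne k$ and belongs to $M_j$ for $j=k$. Taking adjoints, we may assume that $\al$ is not longer than $\beta$. With $w=\al^*\beta$ we have
\begin{equation}\label{expand}
 (\al d(a)\,|\,\beta d(b))=(\xi\,|\,a^*w\,d(b))-\Phi(a)^*(\xi\,|\,w\,d(b)).
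\end{equation}

We claim that $w$ may be replaced by $Ew$ on the right hand side. This is clear if $\beta\in N$. Otherwise $\beta=b_1\cdots b_n$ ends in some $M_l$ with $l\ne k$, and then $w^\circ$ is a sum of reduced words ending in $M_l$. Indeed, $w$ is itself such a word if $\al\in N$, or if $\al=a_1\cdots a_m$ and $a_1,b_1$ come from different algebras. In the remaining case
\[ w=a_m^*\cdots a_2^*\,(a_1^*b_1)^\circ\,b_2\cdots b_n+a_m^*\cdots a_2^*\,E(a_1^*b_1)\,b_2\cdots b_n. \]
The first term is reduced and ends in $M_l$, and induction on $m\le n$ applies to the second. Multiplying a reduced word ending in $M_l$ on the left by $a^*$ produces only words ending in $M_l$ and elements of $N$. Thus $w^\circ$ and $a^*w^\circ$ lie in $\W_k$, and \eqref{vanish} proves the claim.

If $j\ne k$, then $Ew$ and $a^*E(w)$ lie in $M_j\subset\W_k$, so \eqref{expand} vanishes. If $j=k$, it equals $\Phi(a^*E(w)b)-\Phi(a)^*E(w)\Phi(b)\in M_j$. This proves ii).

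For iii) let $\al,\beta\in\W_j$, $a,b,c\in M_j$ and $e=E(\al^*\beta)$. Using $E_j\Phi=\Phi E_j$ and \eqref{words}, we find
\begin{align*}
 \lan\al\xi a,\beta\xi b\ran&=\tau(a^*eb)=\lan\al a,\beta b\ran,\\
 \lan\al\xi a,\beta\,d(b)\,c\ran&=\tau\big(a^*(\Phi(eb)-e\Phi(b))c\big)=0.
\end{align*}
So $U_j(\al a)=\al\xi a$ extends to an isometric right $M_j$-module map into $\Ha\ominus\Ha_j$. Define $\Lambda_jx=U_j^*(x\xi)$. The identity $\al a\xi=\al\,d(a)+U_j(\al\Phi(a))$ shows that $\Lambda_j(\al a)=\al\Phi(a)$. It also gives the decomposition of $x\xi$ for words, and hence for all $x$ by continuity.

It remains to estimate the norm. Let $x=\sum_{i=1}^n\al_ia_i$ with $\al_i\in\W_j$ and $a_i\in M_j^\circ$. Let $(g_{ik})\in\mm_n(N)$ be the square root of the positive matrix $(E(\al_i^*\al_k))$, and put $c_i=\sum_kg_{ik}a_k\in M_j^\circ$. By \eqref{words} and the bimodule property,
\[ \|\Lambda_jx\|_2^2=\sum_i\|\Phi_j(c_i)\|_2^2\le\theta^2\sum_i\|c_i\|_2^2=\theta^2\|x\|_2^2.\qedhere \]
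\end{proof}

\section{From spectral gap to entropy estimates}

We can now prove the central estimates of the paper. The first is useful for maps close to the identity, and the second for maps close to $E$.

\begin{theorem}\label{tech}
Let $\Phi_j$, $j\in J$, be Markov maps over $N$ with $\theta(\Phi_j)\le\theta<1$, and let $\Phi=*_N\Phi_j$. If $\rho\in L_1(M)$ is positive and $D_N(\rho)<\infty$, then
\begin{align}
 D_N(\rho)&\le18\sum_jD_N(E_j\rho)+\frac{36}{1-\theta^2}\big(D_N(\rho)-D_N(\Phi\rho)\big),\label{small}\\
 D_N(\Phi\rho)&\le18\sum_jD_N(\Phi E_j\rho)+24\,\theta^2D_N(\rho).\label{large}
\end{align}
\end{theorem}

In the next two subsections $J$ is finite and $Y$ is a regular element with $EY=1$. We write
\[ x=Y^{1/2},\quad Y_j=E_jY,\quad Z=\Phi(Y),\quad Z_j=E_jZ=\Phi(Y_j),\quad\zeta_j=\Pi_j(x\xi). \]

\subsection{The short time estimate}

\begin{prop}\label{short}
We have
\[ \|x-Ex\|_2^2\le3\sum_jV(Y_j)+\frac{3}{1-\theta^2}\Big(L(Y)-L(Z)+\sum_j\big(L(Y_j)-L(Z_j)\big)\Big). \]
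\end{prop}

\begin{proof}
We first replace the weight $Z$ in Lemma \ref{production} by its marginals. Put
\[ S_j=\|\zeta_jZ_j^{-1/2}\|^2,\qquad v=\sum_j\zeta_jZ_j^{-1}Z^{1/2}. \]
The vector $\zeta_jZ_j^{-1}$ lies in $\Ha_j$. By Proposition \ref{last} ii),
\[ \|v\|^2=\sum_{j,k}\lan\zeta_jZ_j^{-1},\zeta_kZ_k^{-1}Z\ran=\sum_j\lan\zeta_jZ_j^{-1},\zeta_j\ran=\sum_jS_j. \]
By Proposition \ref{last} i),
\[ \lan v,x\xi Z^{-1/2}-\xi\ran=\sum_j\lan\zeta_jZ_j^{-1},x\xi-\xi Z^{1/2}\ran=\sum_jS_j. \]
The Cauchy--Schwarz inequality and Lemma \ref{production} now give
\begin{equation}\label{Ssum}
 \sum_jS_j\le L(Y)-L(Z).
\end{equation}

Next we remove the weight $Z_j$. Let $w_j=xY_j^{-1/2}$, so that $E_j(w_j^*w_j)=1$. This normalization is familiar from the generalized conditional expectations of \cite{AC}. For $a,b,a',b'\in M_j$ and $y\in M$, the relation $E_j\Phi=\Phi E_j$ gives
\[ \lan a\xi b,\,y\,a'\xi b'\ran=\lan a\xi b,\,E_j(y)\,a'\xi b'\ran. \]
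Hence left multiplication by $w_j$ is isometric on the span of $M_j\xi M_j$. It is also isometric on $L_2(M_j)$. Applying Lemma \ref{production} to $Y_j$, we obtain
\begin{align*}
 \|x\xi Z_j^{-1/2}-w_j\xi\|^2&=\|w_j(Y_j^{1/2}\xi Z_j^{-1/2}-\xi)\|^2\le L(Y_j)-L(Z_j),\\
 \|x-w_j\|_2^2&=\|w_j(Y_j^{1/2}-1)\|_2^2=V(Y_j).
\end{align*}
Since $\Pi_j(x\xi Z_j^{-1/2})=\zeta_jZ_j^{-1/2}$, inequality \eqref{poincare} for $w_j$ yields
\begin{align*}
 \|Q_jx\|_2&\le\|x-w_j\|_2+\frac{\|\Pi_j(w_j\xi)\|}{\sqrt{1-\theta^2}}\\
 &\le V(Y_j)^{1/2}+\frac{S_j^{1/2}+(L(Y_j)-L(Z_j))^{1/2}}{\sqrt{1-\theta^2}}.
\end{align*}
We square, sum over $j$, and use \eqref{Ssum}.
\end{proof}

\subsection{The long time estimate}

\begin{prop}\label{long}
We have
\[ K(Z)\le12\sum_jV(Z_j)+16\,\theta^2V(Y). \]
\end{prop}

\begin{proof}
Let $h=(Z-1)(Z+1)^{-1}$, $a=\|h\|_2$ and $b=\tau(h^2Z)^{1/2}=\|x\xi h\|$. Then $h$ is a self-adjoint contraction and
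\[ K(Z)=\tau(Zh)-\tau(h)=a^2+b^2. \]
Put $h_j=E_jh$. Note that $\|h_j^\circ\|\le2$ and $\sum_j\|h_j^\circ\|_2^2\le a^2$. We also put
\[ p_j=x-Q_jx,\qquad q_j=\Lambda_jQ_jx,\qquad\eps^2=\sum_j\|q_j\|_2^2. \]
Then $\Lambda_jx=p_j+q_j$ and $\eps^2\le\theta^2\|x-Ex\|_2^2\le\theta^2V(Y)$.

By Proposition \ref{last}, the vector $u=\xi E(x)+\sum_j\zeta_j$ is the projection of $x\xi$ onto $\overline{\xi N}\oplus\bigoplus_j\Ha_j$. The remainder $r=x\xi-u$ has norm $\eps$ by \eqref{poincare}. Therefore
\begin{equation}\label{L1}
 \tau(Zh)=\lan x\xi,x\xi h\ran=\lan u,uh\ran+2\operatorname{Re}\lan r,x\xi h\ran-\lan r,rh\ran\le\lan u,uh\ran+2\eps b+\eps^2.
\end{equation}
Parts i) and ii) of the same proposition give
\begin{equation}\label{L2}
 \lan u,uh\ran=\lan Ex,E(x)E(h)\ran+\sum_j\lan\zeta_j,\zeta_jh_j\ran,
\end{equation}
and part iii) gives
\begin{equation}\label{L3}
 \lan\zeta_j,\zeta_jh_j\ran=\tau(Z_jh_j)-\lan p_j+q_j,(p_j+q_j)h_j\ran.
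\end{equation}

To evaluate the last term we use $E(x^2)=1$. For $n\in N$ it implies
\begin{equation}\label{L4}
 \tau(n)=\lan p_j,p_jn\ran+\lan Q_jx,(Q_jx)n\ran=\lan Ex,E(x)n\ran+\sum_k\lan Q_kx,(Q_kx)n\ran.
\end{equation}
For $c\in M_j$, the vector $p_jE(c)$ lies in the kernel of $Q_j$ and $p_jc^\circ$ lies in its range. Hence $\lan p_j,p_jc\ran=\lan p_j,p_jE(c)\ran$ and $\lan q_j,p_jc\ran=\lan q_j,p_jc^\circ\ran$. In particular, by \eqref{L4},
\[ \|p_jc\|_2^2=\lan p_j,p_jE(cc^*)\ran\le\|c\|_2^2. \]
Using \eqref{L4} with $n=Eh$, and $EZ_j=1$, we may rewrite \eqref{L3} as
\[ \lan\zeta_j,\zeta_jh_j\ran=\tau((Z_j-1)h_j^\circ)+\lan Q_jx,(Q_jx)E(h)\ran-2\operatorname{Re}\lan q_j,p_jh_j^\circ\ran-\lan q_j,q_jh_j\ran. \]
We insert this in \eqref{L2} and use the second identity in \eqref{L4}. The result is
\begin{equation}\label{L5}
 \lan u,uh\ran\le\tau(h)+\sum_j\tau((Z_j-1)h_j^\circ)+2\eps a+\eps^2.
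\end{equation}

Let $W=\sum_jV(Z_j)$. Since $Z_j-1=2(Z_j^{1/2}-1)+(Z_j^{1/2}-1)^2$, the sum in \eqref{L5} is at most $2a\sqrt W+2W$. Together with \eqref{L1} this shows that
\begin{align*}
 K(Z)&\le2(\sqrt W+\eps)a+2\eps b+2W+2\eps^2\\
 &\le\tfrac12(a^2+b^2)+2(\sqrt W+\eps)^2+2W+4\eps^2\\
 &\le\tfrac12K(Z)+6W+8\eps^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{tech}]
Assume first that $J$ is finite and $\rho$ is regular. We apply Propositions \ref{short} and \ref{long} to $Y=Y_s(\rho)$ and integrate over $s$. By \eqref{commute} and Lemma \ref{resolvent} i), the integrals of $L(Y)$, $L(Z)$, $L(Y_j)$ and $L(Z_j)$ are $D_N(\rho)$, $D_N(\Phi\rho)$, $D_N(E_j\rho)$ and $D_N(\Phi E_j\rho)$. Recall that $V\le L$. Lemma \ref{resolvent} ii) for $\rho$, together with \eqref{S1}, gives
\[ \tfrac16D_N(\rho)\le3\sum_jD_N(E_j\rho)+\frac{6}{1-\theta^2}\big(D_N(\rho)-D_N(\Phi\rho)\big). \]
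Lemma \ref{resolvent} ii) for $\Phi\rho$ gives
\[ \tfrac23D_N(\Phi\rho)\le12\sum_jD_N(\Phi E_j\rho)+16\,\theta^2D_N(\rho). \]
These are \eqref{small} and \eqref{large}. By Lemma \ref{approx} they extend to all $\rho$ with $D_N(\rho)<\infty$.

For general $J$ and finite $F\subset J$, let $E_F$ be the expectation onto the free product of the $M_j$ with $j\in F$. It commutes with $\Phi$, and $E_jE_F=E_j$ for $j\in F$. We apply the finite case to $E_F\rho$ and let $F$ increase. Then $D_N(E_F\rho)\to D_N(\rho)$ and $D_N(E_F\Phi\rho)\to D_N(\Phi\rho)$, which completes the proof.
\end{proof}

The same two approximations extend Lemma \ref{super} to arbitrary $J$ and all $\rho$ with $D_N(\rho)<\infty$.

\begin{proof}[Proof of Theorem \ref{maps}]
The lower bound follows by restriction to $M_j$. For the upper bounds we may assume $\eta<1$, and by \eqref{thetaeta} we may take $\theta^2=\eta$. From \eqref{S1} we get
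\[ (1-\eta)\sum_jD_N(E_j\rho)\le D_N(\rho)-D_N(\Phi\rho). \]
Hence \eqref{small} implies $(1-\eta)D_N(\rho)\le54\,(D_N(\rho)-D_N(\Phi\rho))$. From \eqref{S2} we get $\sum_jD_N(\Phi E_j\rho)\le\eta D_N(\rho)$. Hence \eqref{large} implies $D_N(\Phi\rho)\le42\,\eta D_N(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{gap}]
The maps $T_t=*_NT_t^j$ form a semigroup, which is $L_2$-continuous on words and hence point weak$^*$ continuous. Theorem \ref{maps} gives
\[ \eta(T_t)\le42\,e^{-\la t},\qquad1-\eta(T_t)\ge\frac{1-e^{-\la t}}{54}. \]
The first bound and \eqref{thetaeta} show that $N$ is the fixed-point algebra. Differentiating the second at $t=0$ with the help of \eqref{deBruijn} gives $\frac{\la}{54}$-MLSI, and thus $\eta(T_t)\le e^{-\la t/54}$. Theorem \ref{gap} is the limit $t\to0$ of \eqref{small} for $\Phi=T_t$ and $\theta=e^{-\gamma t}$.
\end{proof}

\section{Non-tracial states}

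Since we allow amalgamation, the trace can be removed by Haagerup's reduction method \cite{HJX}, which was used for entropy decay in \cite{GJLL}. Only the spectral gap has to be transferred to the approximating algebras, so again no complete inequality is needed.

In this section $N$ has a normal faithful state, and $M_j\supset N$ are von Neumann algebras with normal faithful conditional expectations onto $N$. Let $(M,E)$ be the reduced amalgamated free product, and let $\varphi=\varphi\circ E$ be the extension of the given state. Maps act on normal states by composition, and $D_N(\om)=D(\om\|\om\circ E)$ is Araki's relative entropy.

\begin{theorem}\label{typeIII}
Let $\Phi_j:M_j\to M_j$ be normal unital completely positive maps which fix $N$ pointwise, preserve $\varphi$, and commute with its modular group. Let $\eta<1$, and suppose that
\[ \varphi(\Phi_j(a)^*\Phi_j(a))\le\eta\,\varphi(a^*a),\qquad D_N(\om\circ\Phi_j)\le\eta D_N(\om) \]
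for all $j$, all $a\in M_j\cap\ker E$ and all normal states $\om$ on $M_j$. Then $\Phi=*_N\Phi_j$ satisfies
\[ D_N(\om\circ\Phi)\le\min\Big\{42\,\eta,\;1-\frac{1-\eta}{54}\Big\}D_N(\om) \]
for all normal states $\om$ on $M$ with $D_N(\om)<\infty$.
\end{theorem}

\begin{proof}
As before we may assume that $J$ is finite. It suffices to prove the analogues of \eqref{S1}, \eqref{S2}, \eqref{small} and \eqref{large} with $\theta^2=\eta$, for then the proof of Theorem \ref{maps} applies.

Let the discrete group $\mathbb D$ of dyadic rationals act by the modular group of $\varphi$. For $Q=N$, $M_j$ or $M$, let $\hat Q=Q\rtimes\mathbb D$, with canonical unitaries $u_g$. Let $P:\hat M\to M$ be the canonical expectation and $\hat\varphi=\varphi\circ P$. Each map $\Psi$ among $\Phi$, $E$ and $E_j$ extends to a normal unital completely positive map by $\hat\Psi(u_ga)=u_g\Psi(a)$ \cite[Theorem 4.1]{HJX}. The algebras $\hat M_j$ are free over $\hat N$ with respect to $\hat E$, and $\hat\Phi$ acts letter by letter on reduced words. Both facts are immediate for letters of the form $u_ga$, and follow in general by normality.

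By \cite[Theorem 2.1 and its proof]{HJX} there are positive invertible elements $b_n$ in the algebra generated by the $u_g$, independent of $Q$, with the following property. The functionals $\varphi_n=\hat\varphi(b_n\,\cdot\,b_n)$ are states, and their centralizers $Q^{(n)}$ in $\hat Q$ form an increasing sequence with weak$^*$ dense union.

The element $b_n$ lies in $\hat N$ and in the centralizer of $\hat\varphi$. Therefore $\hat\Psi$ preserves $\varphi_n$ and commutes with its modular group. In particular $\hat\Phi$ restricts to a Markov map over $N^{(n)}$ on the tracial algebra $(M_j^{(n)},\varphi_n)$. These algebras generate in $M^{(n)}$ a copy $R_n$ of their free product over $N^{(n)}$. The $R_n$ increase and have dense union in $\hat M$.

For $a=\sum_gu_ga_g$ we have $\hat\varphi(a^*a)=\sum_g\varphi(a_g^*a_g)$. So the first hypothesis holds for $\hat\Phi$ on $\hat M_j\cap\ker\hat E$ with respect to $\hat\varphi$. Replacing $a$ by $ab_n$, we see that it holds with respect to $\varphi_n$. On densities in $L_1(R_n)$, composition with $\hat\Phi$ is the free product of the trace adjoints of the maps $\hat\Phi|_{M_j^{(n)}}$. These adjoints are Markov maps over $N^{(n)}$ with $\theta^2\le\eta$. Thus the four inequalities hold for the restriction of $\om\circ P$ to $R_n$.

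Finally, for $\Psi=\id$, $\Phi$, $E_j$ or $\Phi E_j$ we have
\[ D\big(\om P\hat\Psi|_{R_n}\,\big\|\,\om P\hat E|_{R_n}\big)\longrightarrow D(\om\Psi P\,\|\,\om EP)=D_N(\om\circ\Psi). \]
All these limits are finite, so the four inequalities pass to $\om$.
\end{proof}

A GNS-symmetric semigroup on a matrix algebra commutes with the modular group, and $\la$-MLSI implies that its spectral gap is at least $\la/2$, see \cite[Theorem 1.7]{GJLL}. Hence the decay estimate of Theorem \ref{main} holds for any free product of ergodic GNS-symmetric semigroups on matrix algebras satisfying $\la$-MLSI.

\section{Examples and counterexamples}

\subsection{Classical semigroups and concentration}
Let $T_t^j$ be ergodic measure preserving Markov semigroups on probability spaces $(\Omega_j,\mu_j)$ which satisfy $\la$-MLSI for scalar functions. They may be diffusions or jump processes, and need not be reversible. By Theorem \ref{main} their free product on $*_jL_\infty(\Omega_j,\mu_j)$ satisfies $\frac{\la}{54}$-MLSI. No information on curvature, heat kernels or the size of $\Omega_j$ enters.

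If the free product is self-adjoint and satisfies the regularity assumptions of \cite[Section 6]{GJL}, the results there turn this into Talagrand's inequality for the Carlen--Maas distance,
\[ d_{A,2}(\rho,1)\le2\sqrt{54\,D(\rho\|1)/\la}, \]
with a constant independent of the number of factors.

\subsection{Graph products}
Let $\G$ be a finite simple graph, with a finite von Neumann algebra $(M_v,\tau)$ and a Markov map $\Phi_v$ over $\cz$ at each vertex. In the graph product $M_\G$ of \cite{CF}, the algebras at adjacent vertices commute and those at non-adjacent vertices are free. For an induced subgraph $S$, let $E_S$ be the expectation onto $M_S$ and $\Phi_S$ the graph product of the maps $\Phi_v$, $v\in S$. If $S$ is a clique, then $\Phi_S$ is a tensor product. Put $\kappa(S)=(1-\eta(\Phi_S))^{-1}$.

\begin{cor}\label{graph}
If $\kappa(S)\le\kappa_0<\infty$ for every clique $S$, then $\kappa(\G)\le72^{|\G|-1}\kappa_0$. In particular, a graph product of ergodic trace preserving semigroups satisfies $72^{1-|\G|}\la$-MLSI if the tensor products over all cliques satisfy $\la$-MLSI.
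\end{cor}

\begin{proof}
We use induction on $|\G|$. If $\G$ is not a clique, choose non-adjacent vertices $v\ne w$. Let $S_1=\G\setminus\{w\}$, $S_2=\G\setminus\{v\}$ and $R=M_{S_1\cap S_2}$. By \cite{CF}, $M_\G$ is the free product of $M_{{\rm star}(v)}$ and $M_{S_2}$ over $M_{{\rm link}(v)}$. Since ${\rm link}(v)\subset S_1\cap S_2$, it follows that $M_\G=M_{S_1}*_RM_{S_2}$.

Let $\Psi_1$ act on $M_{S_1}$ by $\Phi_v$ on the letters from $M_v$ and by the identity on all other letters. The space $L_2(M_{S_1})\ominus L_2(R)$ is an orthogonal sum of tensor products of letter spaces, each of which contains a factor $L_2(M_v)\ominus\cz$. So $\Psi_1$ is a Markov map over $R$ with $\theta(\Psi_1)^2\le\theta(\Phi_v)^2\le1-1/\kappa_0$. Define $\Psi_2$ in the same way from $\Phi_w$.

Let $\rho$ be regular and $\delta=H(\rho)-H(\Phi_\G\rho)$. By data processing, $\delta$ dominates both $H(\rho)-H((\Psi_1*_R\Psi_2)\rho)$ and $H(E_{S_i}\rho)-H(\Phi_{S_i}E_{S_i}\rho)$. Now \eqref{small} over $R$ and the chain rule give
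\[ D_\cz(\rho)\le18\sum_{i=1}^2D_\cz(E_{S_i}\rho)+36\kappa_0\delta\le\big(18\kappa(S_1)+18\kappa(S_2)+36\kappa_0\big)\delta. \]
This completes the induction. The statement for semigroups follows by differentiation at $t=0$.
\end{proof}

For commutative vertex algebras, classical tensorization \cite{BT} reduces the hypothesis on cliques to the scalar inequality at each vertex.

\subsection{Fourier multipliers}
Let $\psi_j$ be real conditionally negative functions on discrete groups $G_j$, with $\psi_j(e)=0$ and $\psi_j(g)\ge\gamma>0$ for $g\ne e$. On reduced words of $G=*_jG_j$ put $\psi(g_1\cdots g_n)=\sum_i\psi_{j_i}(g_i)$. The Fourier multipliers $e^{-t\psi}$ form the free product of the semigroups $e^{-t\psi_j}$.

\begin{cor}
Let $G'\subset G$ be a subgroup with $G'\cap G_j=\{e\}$ for all $j$. Then the semigroup $e^{-t\psi}$ on the group von Neumann algebra of $G'$ satisfies $\frac{\gamma}{18}$-CLSI.
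\end{cor}

\begin{proof}
Apply Theorem \ref{gap} with $N=\mm_m$. A matrix valued $\rho$ whose Fourier coefficients are supported in $G'$ satisfies $E_j\rho=E\rho$ for all $j$.
\end{proof}

An example of such a subgroup is the kernel of $G_1*G_2\to G_1\times G_2$.

\subsection{Tensor products and complete constants}\label{counter}
Inequality \eqref{small} is false for tensor products, whatever the constants. Let $\Phi$ be the simple random walk on a $k$-regular expander with $n$ vertices, where $k$ and a bound $\theta(\Phi)\le\theta<1$ are fixed and $n\to\infty$. Let $\rho$ be the density of the uniform measure on the diagonal of the product space. Its marginals are constant and $H(\rho)=\ln n$. The density $(\Phi\otimes\Phi)\rho$ is supported on at most $k^2n$ pairs, so its entropy is at least $\ln n-2\ln k$. Thus the right hand side of \eqref{small} would stay bounded while the left hand side tends to infinity.

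Next we compare $\eta(\Phi)$ with its complete version. By \cite{Au}, which improves \cite{HLSW}, for $0<\eps<1$ there is an average $\Phi$ of at most $Cd/\eps^2$ unitary conjugations on $\mm_d$ such that $\|\Phi\rho-1\|_\infty\le\eps$ for all densities $\rho$ with respect to the normalized trace. Here $C$ is universal. Splitting $\rho-1$ into its positive and negative parts gives $\|\Phi\rho-1\|_\infty\le\eps\|\rho-1\|_1$. By Pinsker's inequality,
\[ H(\Phi\rho)\le\|\Phi\rho-1\|_2^2\le\eps^2\|\rho-1\|_1^2\le2\eps^2H(\rho). \]
By Theorem \ref{maps}, every free power of $\Phi$ therefore has coefficient at most $84\eps^2$.

On the other hand, $\id_{\mm_d}\otimes\Phi$ sends the maximally entangled state, whose relative entropy is $2\ln d$, to a state of rank at most $Cd/\eps^2$. Its coefficient over $\mm_d\otimes1$ is thus at least
\[ \frac12-\frac{\ln(C/\eps^2)}{2\ln d}. \]
For $\eps=1/\ln d$ this bound tends to $\frac12$, while the coefficients of the free powers tend to $0$.

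\subsection{Open problems}

\begin{prob}
1) Is $\eta(*_N\Phi_j)=\sup_j\eta(\Phi_j)$? This would remove both constants from Theorem \ref{main}.

2) Does Theorem \ref{typeIII} hold for maps which do not commute with the modular group?

3) Can the constant in Corollary \ref{graph} be chosen independently of the graph?
\end{prob}

\end{document}
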